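# The Sample Complexity of Low-Rank Deep Sigmoid CNNs Saturates in Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou & Feng (2018) bounded the generalization error of deep sigmoid convolutional neural networks (CNNs) by $\mathcal O(\sqrt{\theta\varrho/n})$, where $\theta$ counts the degrees of freedom of the low-rank kernel matrices and $\varrho$ is a logarithm of a product of layer norms. This work determines how far that bound can be improved at fixed rank. Consider $l$ convolutional layers with $d$ channels, kernel matrices of rank at most $a\ge2$, and hidden kernels of norm at most $B/\sqrt d$. When $l$ and $B$ exceed constants and $B\le d$, we prove that the worst-case uniform gap between the empirical and population risks is
$$\Theta\big(\min\{1,\sqrt{\Gamma/n}\}\big),\qquad \Gamma=l\rho\min\{d,\;B^{a-1}\rho^{a}\},\qquad \rho=l\log B .$$
No logarithmic factors are hidden. Counting degrees of freedom is therefore optimal up to the width $B^{a-1}\rho^a$, and further channels change the sample complexity only by a constant factor. For constant $B$, arbitrarily wide networks have sample complexity $\Theta(l^{a+2})$. The results hold for every stride and pooling size, and include fully connected networks.

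## 1. Introduction

Trained CNNs often have nearly low-rank kernels, and several generalization bounds exploit this. The bound of Zhou & Feng (2018) replaces the number of parameters by the number of degrees of freedom of the low-rank matrices. It is polynomial in the depth but grows with the width. Norm-based bounds can avoid the width, but they contain a product of layer norms, which is exponential in the depth. It is natural to ask whether a low-rank network must pay one of these two prices.

We study this question in the model of Zhou & Feng. The input $\boldsymbol Z_{(0)}=\boldsymbol D$ is an image with $d_0$ channels and entries in $[0,1]$. For $i=1,\dots,l$, the $j$-th feature map of layer $i$ is
$$\boldsymbol Z_{(i)}(:,:,j)=\texttt{pool}\big(\sigma(\boldsymbol Z_{(i-1)}\circledast \boldsymbol W^j_{(i)})\big),\qquad j=1,\dots,d .$$
Here $\circledast$ is unpadded convolution with a $k\times k$ kernel and stride $s$, $\sigma(x)=1/(1+e^{-x})$, and $\texttt{pool}$ averages over disjoint $p\times p$ windows. There are no biases. The case $k=s=p=1$ is a fully connected network.

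We take the input resolution for which the last feature maps are $1\times1$. A matrix $\boldsymbol W_{(l+1)}\in\mathbb R^{2\times d}$ and a softmax then give the probability $v_{\boldsymbol w}(\boldsymbol D)$ of the first of two classes. For labels $y\in\{0,1\}$ and $n$ i.i.d. samples from a distribution $\mathcal D$, the squared loss gives the risks
$$\widetilde Q_n(\boldsymbol w)=\frac1n\sum_{i=1}^n\big(v_{\boldsymbol w}(\boldsymbol D^{(i)})-y^{(i)}\big)^2,\qquad Q(\boldsymbol w)=\mathbb E\big(v_{\boldsymbol w}(\boldsymbol D)-y\big)^2 .$$

We present three results. First, we prove an upper bound in which the width $d$ is replaced by $\min\{d,d_*\}$ for an explicit *saturation width* $d_*$. For bounded layer gains, this bound is both independent of the width and polynomial in the depth.

Secondly, we construct $\Omega(\Gamma)$ images that these networks can label arbitrarily. This is the main part of the work. The network must store $\Omega(l\log B)$ bits in each of $\Omega(l\min\{d,d_*\})$ parameters. It must also retrieve them with bounded weights, without biases, and through bottlenecks of dimension as small as two.

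Finally, we combine the two results to obtain the exact order of the uniform gap. The construction also gives a sample size lower bound for every learning algorithm.

## 2. Related Works

**Upper bounds.** In our setting the degree of freedom of Zhou & Feng (2018) is $\theta\asymp ld$. For fixed $k,s,p$ and large $B$, their $\varrho$ has order $l\log B+\log n$. Long & Sedghi (2020) gave parameter-counting bounds for CNNs in terms of the distance from initialization. For rank-$a$ networks, Pinto et al. (2024) obtained a Gaussian complexity bound containing $la\sqrt d$ and a product of spectral norms. The Schatten-norm bounds of Ledent et al. (2025) give sample complexity $\widetilde{\mathcal O}(adl^2)$ in the low-rank limit. These bounds all grow with the width.

Width-independent bounds are known under norm constraints (Bartlett, 1998; Golowich et al., 2018; Vardi et al., 2022; Shamir, 2026). They contain products of layer norms. Our upper bound uses the small entropy of analytic function classes, which goes back to Kolmogorov & Tikhomirov (1961). Wang et al. (2026) discuss this entropy in their study of width-independent network compression.

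**Lower bounds.** The VC dimension lower bounds for sigmoid networks of Koiran & Sontag (1997) and Bartlett et al. (1998) emulate threshold and linear gates by unrestricted weights. Bartlett et al. (2019) proved nearly tight VC bounds for ReLU networks, and Ou & Bölcskei (2024) proved tight covering number bounds for bounded-weight ReLU networks. None of these treats sigmoid networks with both rank and norm constraints. Grohs & Trödler (2026) characterize when the parameter derivatives of a deep tanh network are linearly independent. Our storage step needs a quantitative form of such independence for a particular low-rank family.

Storing labels in the digits of parameters is the bit extraction idea of Bartlett et al. (1998; 2019). We also borrow several classical tools: maximal-volume submatrices, the Laguerre differential operator, Chebyshev–Markov rational functions, and singular expanding metrics from one-dimensional dynamics.

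## 3. Generalization Performance of Low-Rank CNNs

We use the two assumptions of Zhou & Feng, with a common norm bound after the first layer.

**Assumption 1.** *The first-layer kernels have Frobenius norm at most $b_1$. All other kernels, and $\boldsymbol W_{(l+1)}$, have Frobenius norm at most $b$. The* gain *$B=b\sqrt d$ satisfies $2\le b_1\le B$.*

**Assumption 2.** *In each convolutional layer, the matrix whose columns are the vectorized kernels has rank at most $a$.*

Let $\Omega$ be the set of parameters obeying both assumptions. Throughout, $c,C,l_0,B_0$ are positive constants that depend only on $a,k,d_0$, and $c,C$ may change from line to line. Define
$$\rho=l\log B,\qquad d_*=\begin{cases}B^{a-1}\rho^a,&a\ge2,\\ \rho\log B,&a=1,\end{cases}\qquad \Gamma=l\rho\min\{d,d_*\}.$$

### 3.1. Generalization Error Bound

We first bound the covering number $\mathcal N(\epsilon)$ of $\{v_{\boldsymbol w}:\boldsymbol w\in\Omega\}$ in the supremum norm over images. The proof is in Sec. D.1.

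**Lemma 1.** *Under Assumptions 1 and 2, $\log\mathcal N(\epsilon)\le C\,\Gamma\,(1+\log(1/\epsilon))^{a+1}$ for $0<\epsilon\le1$.*

This gives uniform convergence, as proved in Sec. D.2.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\mathcal D$ and $n$,*
$$\mathbb E\sup_{\boldsymbol w\in\Omega}|\widetilde Q_n(\boldsymbol w)-Q(\boldsymbol w)|\le C\sqrt{\Gamma/n}.$$
*With probability at least $1-\varepsilon$, the supremum is at most $C\sqrt{\Gamma/n}+\sqrt{\log(1/\varepsilon)/(2n)}$.*

### 3.2. Discussions

In a layer of rank $a$, all $d$ channels are analytic functions of the same $a$ numbers. The rest of the network amplifies a perturbation by at most $e^{C\rho}$. At precision $e^{-C\rho}$, all possible channels lie in one linear space of dimension $\mathcal O(d_*)$. Thus $\Gamma$ is the product of the number of layers, the number of bits that matter in a coefficient, and the number of coefficients that matter in a layer.

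## 4. Lower Bounds for Low-Rank CNNs

### 4.1. Memorization with Bounded Weights

All three factors of $\Gamma$ can be attained together. The proof is in Sec. D.3.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $2\le a\le d_0$, $l\ge l_0$ and $B_0\le B\le d$. For every stride and pooling size, there are $N\ge c\Gamma$ images $\boldsymbol D_1,\dots,\boldsymbol D_N$ with the following property. For every $y\in\{0,1\}^N$, some $\boldsymbol w\in\Omega$ satisfies $|v_{\boldsymbol w}(\boldsymbol D_\nu)-y_\nu|\le0.01$ for all $\nu$.*

### 4.2. Optimality of the Bound

The next two statements are proved in Sec. D.4.

**Theorem 3.** *Under the hypotheses of Theorem 2, for every $n\geq 1$,*
$$c\min\{1,\sqrt{\Gamma/n}\}\le\sup_{\mathcal D}\ \mathbb E\sup_{\boldsymbol w\in\Omega}|\widetilde Q_n(\boldsymbol w)-Q(\boldsymbol w)|\le C\min\{1,\sqrt{\Gamma/n}\}.$$

The need for $\Omega(\Gamma)$ samples applies to all learning algorithms.

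**Corollary 1.** *Under the same hypotheses, let $n\le c\Gamma$. For every learning algorithm there is a distribution with $\inf_\Omega Q\le10^{-4}$ on which the algorithm has expected risk at least $1/8$. For an empirical risk minimizer, the expected generalization error on this distribution is at least $0.12$.*

## 5. Comparison with Degree-of-Freedom Bounds

Fix $k,s,p$ and take $B$ large. Under the hypotheses of Theorem 2, the bound of Zhou & Feng is optimal for $d\le d_*$, apart from its $\log n$ term. For $d>d_*$ it can be improved by a factor of order $\sqrt{d/d_*}$, and apart from that term by no more. The table lists the sample complexity at constant accuracy in two scalings.

| Scaling | Rank | Counting degrees of freedom | This work |
|---|---|---|---|
| $B\ge B_0$ fixed | $a\ge2$ | $\mathcal O(l^2d)$ | $\Theta(l^2\min\{d,l^a\})$ |
| $b$ and $l\ge l_0$ fixed, $d\to\infty$ | $a=1$ | $\mathcal O(d\log d)$ | $\mathcal O(\log^3d)$ |
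| same | $a=2$ | $\mathcal O(d\log d)$ | $\Theta(\sqrt d\log^3d)$ |
| same | $a\ge3$ | $\mathcal O(d\log d)$ | $\Theta(d\log d)$ |

For kernels of constant norm, counting degrees of freedom is thus optimal exactly from rank three onward.

Zhou & Feng also suggest, from the form of $\varrho$, that larger strides and pooling windows improve generalization. The constants in Theorem 3 do not depend on $s$ or $p$. Once the last feature map is fixed at $1\times1$, neither operation changes the worst-case order.

## 6. Proof Roadmap

For the upper bound, we describe each layer by a bounded number of functions of $a$ variables. We approximate these by polynomials on dyadic shells. The angular degree grows with $B$ but the radial degree does not, which explains the exponent $a-1$.

For the lower bound, we use spatially constant images, on which the CNN is a composition of maps of $\mathbb R^a$. A Fourier argument finds $\Omega(d_*)$ quantitatively independent features. A folding map makes the contributions of different layers block triangular. This lets the first part of the network prescribe $\Omega(l\min\{d,d_*\})$ real numbers independently.

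The second part reads the digits of these numbers. One coordinate runs a chaotic map that exposes $\Omega(\log B)$ digits per layer. A second coordinate stays near an unstable fixed point and acts as the missing bias. It leaves that point at a time set by the input, which selects one digit and freezes it.

## 7. Conclusion

For every fixed rank $a\ge2$, we determined the order of the worst-case generalization error of deep sigmoid CNNs jointly in depth, width and weight magnitude. Several cases remain open. We have no matching lower bound for rank one, for gains below $B_0$, or for gains superpolynomial in $d$. We did not optimize the constants or track their dependence on $a,k,d_0$. The gradient and stationary point theorems of Zhou & Feng are not addressed here.

---

# Supplementary File

## A. Structure of This Document

Sec. B fixes notation and states three classical facts. Sec. C proves the technical lemmas: Lemma 5 for the upper bound and Lemmas 6–10 for the lower bound. Sec. D proves the main results.

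## B. Notations and Preliminary Tools

### B.1 Notations

We write $|t|$ for the Euclidean norm, $t^*=(-t_1,t_2,\dots,t_a)$ for the reflection of $t\in\mathbb R^a$, and $f^T$ for the $T$-th iterate of a map $f$. A *block* of size $M$ is a map
$$G(t)=c_0+\sum_{j=1}^Mc_j\tanh\langle u_j,t\rangle,\qquad t,c_j,u_j\in\mathbb R^a .$$
Its inner norm is $U(G)=\max_j\|u_j\|_1$ and its outer norm is $V(G)=\sum_{j\ge0}\|c_j\|_\infty$. A block on $\mathbb R^2$ is regarded as a block on $\mathbb R^a$ that ignores the other coordinates and outputs zero in them.

### B.2 Auxiliary Lemmas

**Lemma 2** (Bernstein). *Let $\phi$ be analytic and bounded by $1$ within distance $1/2$ of a real interval of length $S\ge1$. Its Chebyshev series on that interval, truncated at degree $j$, has error at most $CSe^{-cj/S}$.*

**Lemma 3** (two-constants theorem and Cauchy's estimate). *Let $G$ be analytic near the disc $|z-1|\le3/4$ and bounded by $M$ on it. If $|G|\le M\eta$ on $[1/2,3/2]$ with $\eta\le1$, then $|G^{(j)}(1)|\le j!\,4^jM\eta^{c}$ for all $j$, where $c>0$ is absolute.*

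**Lemma 4** (Dudley). *For a class of $[0,1]$-valued functions with supremum-norm covering numbers $\mathcal N(\epsilon)$, the expected uniform deviation of empirical means from true means is at most $Cn^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(\epsilon)}\,d\epsilon$.*

## C. Technical Lemmas and Their Proofs

**Lemma 5** (effective dimension). *Let $A\ge2$ and let $m\ge\log A$ be an integer. There is a linear space $E$ of bounded functions on $[-1,1]^a$ such that every $\sigma(\langle u,\cdot\rangle)$ with $|u|\le A$ is within $e^{-m}$ of $E$ in the supremum norm. Its dimension is at most $CA^{a-1}m^a$ for $a\ge2$, and at most $Cm\log A$ for $a=1$.*

*Proof.* The function $\sigma$ is analytic and bounded on $\{z:|\mathrm{Im}\,z|\le1+|\mathrm{Re}\,z|\}$. On the ball $|t|\le1/A$ we have $|\langle u,t\rangle|\le1$. By Lemma 2, polynomials in $t$ of degree $Cm$ suffice there, and they contribute dimension $Cm^a$.

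On the shell $2^j/A<|t|\le2^{j+1}/A$, write $t=\varsigma2^j\omega/A$ with $\varsigma\in[1,2]$ and $|\omega|=1$. The function becomes $\sigma(\varsigma x)$, where $x=2^j\langle u,\omega\rangle/A\in[-2^j,2^j]$. Only shells with $2^j\le\sqrt aA$ occur, so $j\le Cm$.

Uniformly in real $x$, the function $\sigma(\varsigma x)$ is analytic and bounded for $\varsigma$ within $1/2$ of $[1,2]$. Truncate its Chebyshev series in $\varsigma$ at degree $Cm$. Each coefficient is an integral over real $\varsigma\in[1,2]$, so it is analytic and uniformly bounded for $|\mathrm{Im}\,x|\le1/2$. Replace each coefficient by a polynomial in $x$ of degree $C2^jm$. By Lemma 2, suitable constants make the total error at most $e^{-m}$.

Polynomials of degree $C2^jm$ restricted to the unit sphere span a space of dimension at most $C(2^jm)^{a-1}$. The shell therefore contributes $Cm(2^jm)^{a-1}$. Summing over shells proves the claim. □

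**Lemma 6** (realizing blocks). *Let $a\le d_0$, and let $G_1,\dots,G_l$ be blocks of size at most $d/2-1$ with*
$$U(G_1)\le1,\qquad16\,U(G_{i+1})V(G_i)\le B,\qquad80\,V(G_l)\le B .$$
*For $t\in[0,1]^a$, let $\boldsymbol D_t$ be the image whose pixels all equal $(t,0,\dots,0)$. Then some $\boldsymbol w\in\Omega$ satisfies $v_{\boldsymbol w}(\boldsymbol D_t)=\sigma\big(10\,[G_l\circ\dots\circ G_1(t)]_1\big)$ for all $t$.*

*Proof.* Since $\tanh x=2\sigma(2x)-1$ and $1=2\sigma(0)$, the block $G_i$ is a sum of at most $d/2$ terms $c'\sigma(2\langle u,t\rangle)$ with $\sum\|c'\|_\infty\le4V(G_i)$. Split each term into $\lceil d\|c'\|_\infty/(8V(G_i))\rceil$ equal terms and pad with zeros. This gives
$$G_i(t)=\sum_{j=1}^dc'_{ij}\,\sigma(2\langle u_{ij},t\rangle),\qquad\|c'_{ij}\|_\infty\le8V(G_i)/d .$$

Use kernels supported on one spatial position. The $j$-th kernel of layer $1$ is $2u_{1j}$, padded with zeros, and has norm at most $2\le b_1$. The $j$-th kernel of layer $i+1$ has entries $2\langle u_{i+1,j},c'_{ij'}\rangle$ for $j'\le d$. Its norm is at most $16U(G_{i+1})V(G_i)/\sqrt d\le b$. All kernel matrices have rank at most $a$.

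Give $\boldsymbol W_{(l+1)}$ the first row $(10[c'_{lj}]_1)_j$ and a zero second row, so that its norm is at most $b$. All feature maps are spatially constant, so stride and pooling do not change their values. □

From now on $a\ge2$. The next lemma is a converse to Lemma 5. Put
$$\psi(u,t)=\tanh\langle u,t\rangle-\tanh\langle u,t^*\rangle .$$

**Lemma 7** (independent features). *Let $A\ge20$, let $m\ge\max\{a,\log A\}$ be an integer, and let $M\le cA^{a-1}m^a$. There are $u_1,\dots,u_M$ of norm at most $\pi A$ and $t^{(1)},\dots,t^{(M)}$ of norm at most $1$ such that*
$$\big|\det[\psi(u_{j'},t^{(j)})]_{j,j'}\big|\ge e^{-CmM}.$$

*Proof.* After rescaling, we may instead require $|u_j|\le\pi$ and $|t^{(j)}|\le A$.

**Step 1. A radial inequality.** Let $\mathcal P$ be the span of $\varphi_j(\lambda)=\lambda^je^{-\lambda}$ for $m\le j<2m$, and put $\|\varphi\|^2=\int_0^\infty\varphi^2\lambda^{a-1}d\lambda$. Define
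$$\mathcal L\varphi=\lambda\Big(-\varphi''-\frac{a-1}{\lambda}\varphi'+\frac{m(m+a-2)}{\lambda^2}\varphi+\varphi\Big).$$
Direct differentiation gives
$$\mathcal L\varphi_j=(2j+a-1)\varphi_j+\big(m(m+a-2)-j(j+a-2)\big)\varphi_{j-1}.$$
So $\mathcal L$ preserves $\mathcal P$, and its eigenvalues there are at most $5m$. Integration by parts shows that $\mathcal L$ is symmetric for the weight $\lambda^{a-2}$ and that
$$\|\varphi'\|^2+m^2\|\varphi/\lambda\|^2\le\int_0^\infty\varphi\,\mathcal L\varphi\,\lambda^{a-2}d\lambda\le5m\int_0^\infty\varphi^2\lambda^{a-2}d\lambda\le5m\|\varphi\|\|\varphi/\lambda\|.$$
Hence, for $\varphi\in\mathcal P$,
$$m\|\varphi/\lambda\|\le5\|\varphi\|,\qquad\|\varphi'\|\le5\|\varphi\|.\tag{1}$$

**Step 2. A space of localized functions.** Let $n_0=\lfloor Am/20\rfloor\ge a$. Let $\mathcal Y$ be the span of the monomials in $\omega_1,\dots,\omega_{a-1}$ of degree at most $n_0$ that are odd in $\omega_1$ and even in the other variables. These monomials are independent on the unit sphere, because the sphere projects onto a ball in $\mathbb R^{a-1}$. Let $\mathcal H$ consist of the functions
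$$h(\lambda\omega)=\sum_{m\le j<2m}\varphi_j(\lambda)Y_j(\omega),\qquad Y_j\in\mathcal Y,\quad\lambda\ge0,\quad|\omega|=1 .$$
Then $\dim\mathcal H\ge cA^{a-1}m^a$.

Take $h\in\mathcal H$ with $\|h\|_{L^2(\mathbb R^a)}=1$. On polynomials of degree at most $n_0$, the spherical Laplacian has eigenvalues at most $n_0(n_0+a-2)\le2n_0^2$ in absolute value. Together with (1), this gives
$$\|\nabla h\|_{L^2}^2\le25+50n_0^2/m^2\le A^2/4 .$$
Set $g(t)=(2\pi)^{-a/2}\int h(\xi)\sin\langle\xi,t\rangle\,d\xi$. Since $h$ is odd, Plancherel's theorem gives $\int g^2=1$ and $\int|t|^2g^2\le A^2/4$. Therefore
$$\int_{|t|\le A}g^2\ge\frac34,\qquad\int_{|t|\le A}|g|\le CA^{a/2}\le e^{Cm}.\tag{2}$$
Also $g(t^*)=-g(t)$.

**Step 3. Each such $g$ correlates with a feature.** Let
$$\epsilon=\max_{|u|\le\pi}\Big|\int_{|t|\le A}\tanh\langle u,t\rangle\,g(t)\,dt\Big|.$$
We claim that $\epsilon\ge e^{-Cm}$, and we may assume $\epsilon\le1$. For $|\omega|=1$ and $\mathrm{Re}\,z>0$, define
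$$G_\omega(z)=\int_0^\infty e^{-z\lambda}\int_{|t|\le A}\sin(\lambda\langle\omega,t\rangle)g(t)\,dt\,d\lambda=\int_{|t|\le A}\frac{\langle\omega,t\rangle}{z^2+\langle\omega,t\rangle^2}\,g(t)\,dt .$$
By (2), $|G_\omega|\le e^{Cm}$ on the disc $|z-1|\le3/4$.

Let $\phi(x)=x/(1+x^2)$, and let $\mathrm{mob}$ be the Möbius function. The partial fraction expansion of $\tanh$ and its Möbius inversion are
$$\tanh\frac{\pi x}2=\frac4\pi\sum_{j\text{ odd}}\frac{\phi(x/j)}j,\qquad\phi(x)=\frac\pi4\sum_{j\text{ odd}}\frac{\mathrm{mob}(j)}j\tanh\frac{\pi x}{2j}.$$
The double series used in the inversion converges absolutely because $|\phi(x)|\le|x|$. For real $z\in[1/2,3/2]$, insert the second identity with $x=\langle\omega,t\rangle/z$ into $G_\omega$. The integral of the $j$-th hyperbolic tangent against $g$ is at most $\epsilon$ in absolute value. By (2) and $|\tanh x|\le|x|$, it is also at most $e^{Cm}/j$. Thus
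$$|G_\omega(z)|\le C\sum_jj^{-1}\min\{\epsilon,e^{Cm}/j\}\le e^{Cm}\sqrt\epsilon .$$
Lemma 3 now gives $|G_\omega^{(j+a-1)}(1)|\le m^je^{Cm}\epsilon^c$ for $j<2m$.

A polynomial of degree below $2m$ has coefficients at most $e^{Cm}$ times its $L^2[1,2]$ norm, as its Legendre expansion shows. Applying this to $\tau\mapsto e^{m\tau}h(m\tau\omega)$ gives $m^j|Y_j(\omega)|\le e^{Cm}\|h(\cdot\,\omega)\|$. Now write one factor $g$ in (2) by its definition, in polar coordinates:
$$\frac34\le(2\pi)^{-a/2}\int_{|\omega|=1}\sum_j(-1)^{j+a-1}Y_j(\omega)\,G_\omega^{(j+a-1)}(1)\,d\omega\le e^{Cm}\epsilon^c .$$
This proves the claim.

**Step 4. Greedy selection.** Suppose fewer than $\dim\mathcal H$ pairs $(u_j,t^{(j)})$ have been chosen, with determinant $\Delta$. Initially $\Delta=1$. Choose a unit $h\in\mathcal H$ whose $g$ is orthogonal on $\{|t|\le A\}$ to all the chosen $\psi(u_j,\cdot)$.

Adding a pair $(u,t)$ gives a determinant of the form
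$$\Delta(u,t)=\Delta\,\psi(u,t)+\sum_j\alpha_j(u)\psi(u_j,t).$$
Since $g(t^*)=-g(t)$, its integral against $g$ over $\{|t|\le A\}$ equals $2\Delta\int_{|t|\le A}\tanh\langle u,t\rangle g(t)\,dt$. By Step 3 and (2), some admissible pair has $|\Delta(u,t)|\ge e^{-Cm}|\Delta|$. Repeat this $M$ times. □

**Lemma 8** (storage). *There is a constant $V_0\ge12a+4$ with the following property. Let $B_0\le B\le d$, let $L\ge1$ be an integer, and put $m=\lceil L\log B\rceil$. There exist*

- *a number $\delta\in[e^{-Cm},1]$,*
- *points $\tau_\nu\in[-3,3]^a$ and numbers $X_\nu$ for $\nu\le N_1$, where $N_1\ge cL\min\{d,B^{a-1}m^a\}$,*
- *a function $Y:\mathbb R\to[-V_0,V_0]$ with $Y'\ge\delta$ on $[-4,4]$,*

*such that every $\eta\in[-\delta,\delta]^{N_1}$ can be stored in the following sense. Some composition of $L$ blocks, each with size at most $d/4$, $V\le V_0$ and $U\le B/(16V_0)$, has first two output coordinates $X(t)$ and $Y(t_2)$, where $X$ is $\delta^{-1}$-Lipschitz and $X(\tau_\nu)=X_\nu+\eta_\nu$ for all $\nu$.*

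*Proof.* **Step 1. A folding block.** Define $\Phi$ by
$$\Phi_1(t)=20\big[\tanh(t_2+t_1)+\tanh(t_2-t_1)-2\tanh1\big]-2,\qquad\Phi_r(t)=\varphi(t_r)\quad(r\ge2),$$
where $\varphi(y)=6\frac{\tanh y-\tanh2}{\tanh3-\tanh2}-3$. Let $V_0=\max\{V(\Phi)+1,12a+4\}$. We use the identity
$$\tanh(t_2+t_1)+\tanh(t_2-t_1)=\frac{2\sinh2t_2}{\cosh2t_1+\cosh2t_2}.$$
The block has three properties.

(a) $\Phi(t^*)=\Phi(t)$.

(b) $\Phi([-3,3]^a)\supseteq[-3,3]^a$. Indeed, $\varphi([2,3])=[-3,3]$. For $t_2\in[2,3]$, we have $\Phi_1>3$ at $t_1=0$ and $\Phi_1<-3$ at $t_1=3$.

(c) $\Phi$ maps $\{t_2\le1\}$ into its compact subset $\mathcal T=\{\|t\|_\infty\le V_0,\ t_1\le-2,\ t_2\le-3\}$. The derivative $\partial_1\Phi_1$ vanishes only when $t_1t_2=0$, so $|\partial_1\Phi_1|\ge c$ on $\mathcal T$.

Apply Lemma 7 with $A=B/(16\pi\sqrt aV_0)$ and $M=\lfloor\min\{d/8,cA^{a-1}m^a\}\rfloor$. For $\vartheta\in\mathbb R^{L\times M}$ with $\sum|\vartheta_{ij}|\le1$, let the $i$-th block be
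$$t\mapsto\Phi(t)+\Big(\sum_{j=1}^M\vartheta_{ij}\tanh\langle u_j,t\rangle,\ 0,\dots,0\Big).$$
For large $B_0$, these blocks have the stated size and norms. Let $X_\vartheta$ be the first coordinate of their composition. The second coordinate is $Y(t_2)$ with $Y=\varphi^L$, and $Y'\ge c^L$ on $[-4,4]$.

The first and second partial derivatives of each block in $(t,\vartheta)$ are at most $CB^2$. Those of $X_\vartheta(t)$ are therefore at most $e^{Cm}$. Also $LM\le e^{Cm}$.

**Step 2. A triangular Jacobian.** By (b), for each $i\le L$ and $j\le M$ there are $\tau_{ij},\tau'_{ij}\in[-3,3]^a$ that $\Phi^{i-1}$ maps to $t^{(j)}$ and $(t^{(j)})^*$, respectively. At $\vartheta=0$,
$$\frac{\partial X_\vartheta(\tau)}{\partial\vartheta_{i'j'}}=\tanh\langle u_{j'},\Phi^{i'-1}(\tau)\rangle\prod_{r=i'}^{L-1}\partial_1\Phi_1(\Phi^r(\tau)).$$
By (a), the orbits of $\tau_{ij}$ and $\tau'_{ij}$ agree from time $i$ onward. By (c), they then lie in $\mathcal T$. Hence
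$$\frac{\partial\big(X_\vartheta(\tau_{ij})-X_\vartheta(\tau'_{ij})\big)}{\partial\vartheta_{i'j'}}\bigg|_{\vartheta=0}=\begin{cases}0,&i'>i,\\ \alpha_{ij}\,\psi(u_{j'},t^{(j)}),&i'=i,\end{cases}\qquad|\alpha_{ij}|\ge c^L .$$
This square matrix of order $n_1=LM$ is block triangular. By Lemma 7, its determinant is at least $e^{-Cmn_1}$ in absolute value.

Each row is a difference of two gradients. By multilinearity, we can keep one point from each pair and lose at most a factor $2^{n_1}$. The Jacobian $J$ of the values of $X_\vartheta$ at the retained points then satisfies $|\det J|\ge e^{-Cmn_1}$.

**Step 3. A well-conditioned submatrix.** Let $\Delta_r$ be the largest absolute value of an $r\times r$ minor of $J$, with $\Delta_0=1$. We have $\Delta_{\lfloor n_1/2\rfloor}\le e^{Cmn_1}$ and $\Delta_{n_1}\ge e^{-Cmn_1}$. So some $N_1>n_1/2$ satisfies $\Delta_{N_1}/\Delta_{N_1-1}\ge e^{-Cm}$. Let $J_1$ be a submatrix attaining $\Delta_{N_1}$. By Cramer's rule, the entries of $J_1^{-1}$ are at most $e^{Cm}$.

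Let the $\tau_\nu$ be the points indexing the rows of $J_1$, and put $X_\nu=X_0(\tau_\nu)$. Set the parameters outside the columns of $J_1$ to zero, and write $\Xi(\vartheta)=(X_\vartheta(\tau_\nu)-X_\nu)_\nu$.

Choose $\Lambda=e^{Cm}\ge n_1$ so that, in the $\ell_\infty$ operator norm, $\|J_1^{-1}\|\le\Lambda$ and $\|D\Xi(\vartheta)-J_1\|\le\Lambda\|\vartheta\|_\infty$ whenever $\|\vartheta\|_\infty\le1/\Lambda$. If $\|\eta\|_\infty\le1/(4\Lambda^3)$, then
$$\vartheta\mapsto\vartheta-J_1^{-1}(\Xi(\vartheta)-\eta)$$
is a $\frac12$-contraction of the cube $\|\vartheta\|_\infty\le1/(2\Lambda^2)$ into itself. Its fixed point solves $\Xi(\vartheta)=\eta$. Taking $\delta=e^{-Cm}$ with $C$ large gives all the claims. □

**Lemma 9** (oscillator). *There is an absolute constant $K\ge39$ such that, for every sufficiently large integer $q$, there are $R\in[q/4,q/2]$ and coefficients $|\gamma_j|\le C$ for which*
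$$F(x,y)=\sum_{|j|\le q}\gamma_j\tanh(Rx-jy),\qquad f(x)=F(x,1)$$
*have the following properties.*

1. *$|f|\le1$, $|F|\le q^2$, and both partial derivatives of $F$ are at most $q^3$ in absolute value.*
2. *$f$ maps every subinterval of $[-1,1]$ of length at least $13/R$ onto $[-1,1]$. The iterate $f^T$ does so for every subinterval of length at least $Cq^{-T/3}$.*
3. *For integers $0\le\beta\le R/K-1$ and $i\ge0$, and for $x\in I_\beta:=\frac KR[\beta+\frac13,\beta+\frac23]$,*
$$(-1)^{\lfloor\beta/2^i\rfloor}F(x,-K2^i)\ge1 .$$
4. *If $1/2\le|x|\le q^2$ and $y\le-q^4$, then $\mathrm{sign}(x)F(x,y)\ge1/2$.*

*Proof.* Let $\Theta(z)=\sum_{|j|\le q}\arctan\sinh(z-j)$. This function is odd, and $\Theta'(z)=\sum_j\mathrm{sech}(z-j)\in[1/2,6]$ on $[-q,q]$. We can therefore choose $R\in[q/4,q/2]$ with $\Theta(R)\in\pi\mathbb Z$.

We have
$$e^{\pm\mathrm i\Theta(z)}=\prod_{|j|\le q}\big(\mathrm{sech}(z-j)\pm\mathrm i\tanh(z-j)\big).$$
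Every term in the resulting expansion of $\sin\Theta$ has an even number of $\mathrm{sech}$ factors. Thus $\sin\Theta$ is a rational function of $e^{2z}$. It is finite at $0$ and $\infty$, and has at most simple poles at the points $-e^{2j}$. It therefore equals a constant plus $\sum_j\gamma_j\tanh(z-j)$.

At $z=j+\mathrm i\pi/2$, the product for $e^{\mathrm i\Theta}$ is regular. In the product for $e^{-\mathrm i\Theta}$, factor $j$ has residue $-2\mathrm i$ and factor $j'\ne j$ equals $-\mathrm i\coth\frac{j-j'}2$. Hence
$$\gamma_j=(-1)^j\prod_{r=1}^{q-j}\coth\frac r2\ \prod_{r=1}^{q+j}\coth\frac r2 .$$
In particular $\gamma_j=\gamma_{-j}$, and evaluation at $z=0$ shows that the constant is zero. So $f(x)=\sin\Theta(Rx)$. With $\gamma_\infty=\prod_{r\ge1}\coth^2(r/2)\in(4,\infty)$, we also have
$$1\le|\gamma_j|\le\gamma_\infty,\qquad\gamma_\infty-|\gamma_j|\le Ce^{-(q-|j|)}.$$
Property 1 follows.

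The first part of property 2 follows from $\Theta'\ge1/2$. For the second, let $\varpi(x)=(|x|(1-x^2))^{-1/2}$, which is at least $1$ and integrable on $[-1,1]$. Since $f$ vanishes at $0,\pm1$ and $|f'|\le6R$, we have $|f(x)|\le8R|x|(1-x^2)$. Outside a finite set, and for large $q$,
$$\varpi(f(x))|f'(x)|=\frac{R\,\Theta'(Rx)}{\sqrt{|f(x)|}}\ge\sqrt{R/32}\ \varpi(x)\ge2q^{1/3}\varpi(x).$$
The critical values of $f$ alternate between $1$ and $-1$. An interval containing two critical points is thus mapped onto $[-1,1]$. On any other interval $f$ is at most two-to-one, so the $\varpi$-length grows by a factor of at least $q^{1/3}$. The total $\varpi$-length is finite, which proves property 2.

For property 3, the numbers $Rx+jK2^i$ have absolute value at least $K/3$ and spacing at least $K$. Replacing $\tanh$ by $\mathrm{sign}$ changes the sum by at most $Ce^{-2K/3}$. The terms $\pm j$ then cancel unless $|j|\le j_0=\lfloor\beta/2^i\rfloor\le q/2$. What remains is
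$$\sum_{|j|\le j_0}\gamma_j=(-1)^{j_0}\gamma_\infty+\mathcal O(e^{-q/2}).$$
Taking $K$ and $q$ large proves property 3.

In property 4, the terms $\pm j\ne0$ cancel up to a total error of $Cqe^{-q^4}$. The remaining term is $\gamma_0\tanh(Rx)$, and $\gamma_0\ge1$. □

Now put
$$\mu=q^8,\qquad H(y)=1+\mu\,\frac{\tanh y-\tanh1}{\tanh'(1)},\qquad S(x,y)=(F(x,y),H(y)).$$
The map $S$ is a block of size $2q+2$ with $U(S)\le2q$ and $V(S)\le C\mu$. Its second coordinate expands much faster than its first. For this reason it can carry information while serving as an accurate bias.

**Lemma 10** (timer). *For $T\ge0$, let $P_T(z)=H^T(1+\mu^{-T}z)-1$. Then $P_T(0)=0$ and $1/2\le P_T'\le2$ on $[-1,1]$. For $|x|,|z|\le1$, the first coordinate of $S^T(x,1+\mu^{-T}z)$ is within $|z|$ of $f^T(x)$.*

*Proof.* We use induction on $T$, the case $T=0$ being trivial. Let $y_j=H^j(1+\mu^{-T}z)=1+P_j(\mu^{j-T}z)$. For $j<T$, the induction hypothesis gives $|y_j-1|\le2\mu^{j-T}|z|$.

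We have $P_T'(z)=\prod_{j<T}(H'(y_j)/\mu)$ and $|\log(H'(y)/\mu)|\le2|y-1|$. So $|\log P_T'(z)|\le8/\mu\le\log2$. By Lemma 9(1), the error in the first coordinate is at most
$$\sum_{j<T}q^{3(T-j)}|y_j-1|\le2|z|\sum_{r\ge1}q^{-5r}\le|z|.\qquad\square$$

## D. Proofs of Main Theorems

### D.1 Proof of Lemma 1

*Proof.* In each layer, choose among the kernels a basis of their span with maximal volume. By Cramer's rule, every kernel is a combination of this basis with coefficients in $[-1,1]$. Pad the basis with zeros to length $a$. The basis kernels, and the difference of the two rows of $\boldsymbol W_{(l+1)}$, have $\ell_1$ norm at most $\Lambda=2k\sqrt{d_0}B$.

At each position of layer $i$, let $t^{[i]}\in[-1,1]^a$ be the vector of responses of the basis kernels, divided by $\Lambda$. Let $t^{[l+1]}$ be the difference of the two logits divided by $\Lambda$, so that $v_{\boldsymbol w}=\sigma(\Lambda t^{[l+1]})$. With $A=\sqrt a\Lambda$, define the following class of functions on $[-1,1]^a$:
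$$\mathcal G=\Big\{\sum_{j=1}^dc_j\sigma(\langle u_j,\cdot\rangle):\ \|c\|_1\le1,\ |u_j|\le A\Big\}.$$

Each coordinate of $t^{[i+1]}$ is a sum over at most $k^2$ kernel positions. Each summand is the average of $g(t^{[i]})$ over a pooling window, where $g\in\mathcal G$ depends only on the layer, the coordinate and the kernel position. The network is thus determined by at most $lak^2$ members of $\mathcal G$ and by its $a$ normalized first-layer basis kernels.

Members of $\mathcal G$ are $CB$-Lipschitz. Suppose the corresponding members of two networks are within $\eta$ in the supremum norm, and their normalized first-layer basis kernels are within $\eta$ in $\ell_1$. Then the largest discrepancies $\Delta_i$ in $t^{[i]}$ obey $\Delta_1\le\eta$ and $\Delta_{i+1}\le k^2(\eta+CB\Delta_i)$. The outputs differ by at most $e^{C\rho}\eta$.

Take $\eta=\epsilon e^{-C\rho}$ and $m=\lceil\log(4A/\eta)\rceil\le C\rho(1+\log(1/\epsilon))$. We partition $\mathcal G$ into cells of diameter at most $\eta$ in two ways.

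- Discretizing $c$ in $\ell_1$ and each $u_j$ in $\ell_2$ gives at most $(CA/\eta)^{(a+1)d}\le e^{Cmd}$ cells.
- By Lemma 5, $\mathcal G$ lies within $\eta/4$ of the ball of radius $2$ in $E$. Covering this ball gives at most $(C/\eta)^{\dim E}\le e^{Cm\dim E}$ cells.

The first-layer basis needs $e^{Cm}$ cells. Choosing one network from each nonempty combination of cells gives $\log\mathcal N(\epsilon)\le Clm\min\{d,\dim E\}$, which implies the claim. □

### D.2 Proof of Theorem 1

*Proof.* The loss lies in $[0,1]$ and is $2$-Lipschitz in $v_{\boldsymbol w}$. Lemmas 1 and 4 give the bound in expectation, since $(1+\log(1/\epsilon))^{(a+1)/2}$ is integrable on $(0,1]$. Changing one sample changes the supremum by at most $1/n$, so McDiarmid's inequality gives the second claim. □

### D.3 Proof of Theorem 2

*Proof.* Let $L\ge1$ be an integer to be fixed below, and let $q=\lfloor B^{1/10}\rfloor$. Take the objects supplied by Lemmas 8–10. Then $\delta\ge q^{-CL}$, and $L':=\lfloor\log_2(R/K)\rfloor\ge c\log B$. Set $\epsilon=\mu^{-L-1}$, and define the swap block
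$$\Sigma_\kappa(x,y)=(\tanh y,\ 1+\kappa\tanh x).$$

**Step 1. The network.** We compose the following blocks in order.

1. The input block $t\mapsto(12\tanh t_r-4)_{r\le a}$. It maps $[0,1]^a$ onto a superset of $[-4,4]^a$, so we may specify images by points $\tau\in[-4,4]^a$.
2. The $L$ storage blocks of Lemma 8, with outputs $X$ and $Y$. Only these blocks will depend on the labels.
3. The block $\Sigma_{\epsilon\mu^{-T_1}}$, followed by $T_1$ copies of $S$.
4. The block $\Sigma_{\mu^{-T_2}}$, followed by at least $T_2+L+1$ copies of $S$, to bring the depth to $l$.

By Lemma 10, the state just after the second swap is
$$\big(\chi(X),\ 1+\mu^{-T_2}z\big),\qquad\big|z-\tanh f^{T_1}(\tanh Y)\big|\le\epsilon,\tag{3}$$
where $\chi(X)=\tanh(1+P_{T_1}(\epsilon\tanh X))$. Whatever the value of $T_1$, we have $c\epsilon\le\chi'\le1$ on $[-V_0,V_0]$.

We now choose $T_2$, a radius $\xi$, and $T_1$, in this order.

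- The interval $\chi([X_\nu-\delta,X_\nu+\delta])$ has length at least $c\epsilon\delta$. By Lemma 9(2), we can choose $T_2\le CL$, independently of $T_1$, so that $f^{T_2}$ maps each of these intervals onto $[-1,1]$.
- Put $\xi=\delta q^{-3(T_2+L+2)}$.
- As the second coordinate of $\tau_\nu$ moves by at most $\xi$, the value $\tanh Y$ sweeps an interval of length at least $c\delta\xi$. Choose $T_1\le CL$ so that $f^{T_1}$ maps each of these intervals onto $[-1,1]$.

The required depth is at most $C_1L$ for a constant $C_1$. We take $L=\lfloor l/C_1\rfloor$, which is positive for $l\ge l_0$.

The input block has $U=1$ and $V\le12a+4\le V_0$. So the norm condition of Lemma 6 holds up to the end of the storage blocks. All later norm conditions follow from $Cq^9\le B$. The size condition holds because $B_0\le B\le d$. Hence Lemma 6 realizes the composition in $\Omega$.

**Step 2. The images.** Let $1\le r\le L$ and $0\le i<L'$, so that $K2^i\le q/2$. Since $H(1)=1$ and $H'\ge\mu$ on $[0,1]$, there is $\zeta_i$ with
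$$H(1+\zeta_i)=-K2^i,\qquad|\zeta_i|\le q^{-7}.$$
By Lemma 10, there is $z_{r,i}$ with
$$P_{T_2+r-1}(\mu^{r-1}z_{r,i})=\zeta_i,\qquad|\mu^{r-1}z_{r,i}|\le2q^{-7}.$$
For each $\nu\le N_1$, move the second coordinate of $\tau_\nu$ by at most $\xi$ so that $\tanh f^{T_1}(\tanh Y)=z_{r,i}$. Call the resulting point $\tau_{\nu,r,i}$. These points do not depend on the labels, because $Y$ does not. Their number is
$$N=N_1LL'\ge cL^2\log B\cdot\min\{d,B^{a-1}(L\log B)^a\}\ge c\Gamma .$$

**Step 3. Encoding the labels.** Write the labels as signs $\varsigma_{\nu,r,i}=2y_{\nu,r,i}-1$. Let $\beta_{\nu,r}\in\{0,\dots,2^{L'}-1\}$ be the integer with $(-1)^{\lfloor\beta_{\nu,r}/2^i\rfloor}=\varsigma_{\nu,r,i}$ for all $i<L'$.

By Lemma 9(2), $f(I_\beta)=[-1,1]$ for each such $\beta$. Also $f^{T_2+1}\circ\chi$ maps $[X_\nu-\delta,X_\nu+\delta]$ onto $[-1,1]$. Taking successive preimages, we find $\eta_\nu\in[-\delta,\delta]$ with
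$$f^{T_2+r}\big(\chi(X_\nu+\eta_\nu)\big)\in I_{\beta_{\nu,r}}\qquad(1\le r\le L).\tag{4}$$
Store the vector $\eta$ by Lemma 8.

**Step 4. Decoding.** Run the network on $\tau_{\nu,r,i}$. Let $(x_j,y_j)$ be the state after $j$ copies of $S$ in the last stage. Put $\bar x_j=f^j(\chi(X_\nu+\eta_\nu))$ and $T=T_2+r-1$.

The Lipschitz bound on $X$ gives $|x_0-\bar x_0|\le\xi/\delta$. Hence $|f^T(x_0)-\bar x_T|\le q^{3T}\xi/\delta\le q^{-9}$. By (3), $y_0=1+\mu^{-T}z'$ with $|z'-\mu^{r-1}z_{r,i}|\le\mu^{-2}$, so $|z'|\le3q^{-7}$. Lemma 10 yields
$$|x_T-\bar x_T|\le4q^{-7},\qquad|y_T-1-\zeta_i|\le2\mu^{-2}.$$
In particular $|y_T-1|\le2q^{-7}$. Using Lemma 9(1) and $0<H'\le3\mu$, one more block gives
$$|x_{T+1}-\bar x_{T+1}|\le6q^{-4},\qquad|y_{T+1}+K2^i|\le6q^{-8}.$$
Therefore $|x_{T+2}-F(\bar x_{T+1},-K2^i)|\le12/q$. By (4) and Lemma 9(3), $\varsigma_{\nu,r,i}\,x_{T+2}\ge1/2$.

Finally, $y_{T+1}<0$, and $H(y)\le H(0)\le-\mu$ for $y\le0$. So $y_j\le-\mu$ for all $j\ge T+2$. By Lemma 9(1) and 9(4), the inequality $\varsigma_{\nu,r,i}\,x_j\ge1/2$ persists to the last layer. Since $\sigma(5)>0.99$, the output is within $0.01$ of the label. □

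### D.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The upper bound follows from Theorem 1 and the boundedness of the loss. For the lower bound, let $\boldsymbol D$ be uniform on the $N$ images of Theorem 2, and let $y$ be an independent fair bit. With $g=v_{\boldsymbol w}-\frac12$ and $\varsigma=2y-1$, the loss is $g^2+\frac14-\varsigma g$. Thus
$$Q-\widetilde Q_n=\Big(\mathbb Eg^2-\frac1n\sum_ig(\boldsymbol D^{(i)})^2\Big)+\frac1n\sum_i\varsigma^{(i)}g(\boldsymbol D^{(i)}).$$
Flipping all labels preserves the law of the sample and negates only the last term. By the triangle inequality and Theorem 2,
$$\mathbb E\sup_{\boldsymbol w}|Q-\widetilde Q_n|\ge\mathbb E\sup_{\boldsymbol w}\frac1n\sum_i\varsigma^{(i)}g(\boldsymbol D^{(i)})\ge\frac{0.49}n\sum_{\nu=1}^N\mathbb E|Z_\nu|,$$
where $Z_\nu=\sum_i\varsigma^{(i)}\mathbf 1\{\boldsymbol D^{(i)}=\boldsymbol D_\nu\}$.

Put $\lambda=n/N$. Then $\mathbb EZ_\nu^2=\lambda$ and $\mathbb EZ_\nu^4\le\lambda+3\lambda^2$. Hölder's inequality gives
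$$\mathbb E|Z_\nu|\ge\frac{(\mathbb EZ_\nu^2)^{3/2}}{(\mathbb EZ_\nu^4)^{1/2}}\ge\frac{\lambda}{\sqrt{1+3\lambda}}.$$
The expected supremum is therefore at least $0.49/\sqrt{1+3n/N}$, and $N\ge c\Gamma$. □

*Proof of Corollary 1.* Let $n\le N/2$. Draw one labeling of the $N$ images uniformly at random, and let $\mathcal D$ be uniform on the labeled images. By Theorem 2, some $\boldsymbol w\in\Omega$ has loss at most $10^{-4}$ on each of them.

With probability at least $1/2$, a test image does not occur in the sample. Its label is then a fair bit independent of the prediction, so the conditional expected loss is at least $1/4$. Hence some fixed labeling gives expected risk at least $1/8$. An empirical risk minimizer has empirical risk at most $10^{-4}$, so its expected generalization error is at least $1/8-10^{-4}>0.12$. □
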